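\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}

\DeclareMathOperator{\Gr}{Gr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Nm}{N}
\DeclareMathOperator{\Nrd}{Nrd}
\DeclareMathOperator{\GL}{GL}
\DeclareMathOperator{\PGL}{PGL}
\DeclareMathOperator{\End}{End}
\newcommand{\Fq}{\mathbb F_q}
\newcommand{\K}{\mathbb K}
\newcommand{\A}{\mathbb A}
\newcommand{\E}{\mathbb E}
\newcommand{\Lin}{\mathcal L}
\newcommand{\G}{\mathcal G}
\newcommand{\rr}{\mathbf r}
\newcommand{\ee}{\mathbf e}
\newcommand{\qb}[2]{\genfrac{[}{]}{0pt}{}{#1}{#2}}

\title{Tight Bounds on the List Size of Gabidulin Codes\\ at Large Radii}
\author{Claude}
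\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many codewords of a Gabidulin code can lie in one ball of rank radius $\tau$? For length $n$, dimension $k$ and minimum distance $d$ over $\mathbb F_{q^m}$, we consider the radii $\tau=d-1-t$ with $1\le t\le 10^{-7}k^2\min\{k,d\}/m^2$. At constant rate and constant ratio $n/m$, this range has linear length, and the earlier bounds differ in it by factors of up to $q^{\Theta(n^2)}$. We close this gap for every code with $n=m$ and for almost every code with $n<m$: the maximum list size is asymptotically $q-1$ times the lower bound of Wachter-Zeh. For the same codes and radii, we determine the asymptotic list size of every single received word. The proof combines a bound on character sums over subspace polynomials with Lafforgue's proof of the Ramanujan conjecture over function fields.
\end{abstract}

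\section{Introduction}

The list size of a code is the number of codewords in a ball around the received word. For Gabidulin codes \cite{Gab}, Wachter-Zeh \cite{WZ12,WZ13} posed the problem of finding its maximum $\ell$ and gave two bounds. Write the radius as $\tau=d-1-t$. A pigeonhole argument on subspace polynomials shows that
\begin{equation}\label{eq:mu}
\ell\ \ge\ \mu:=\qb{n}{\tau}q^{-mt}\approx q^{\tau(n-\tau)-tm},
\end{equation}
and a packing argument on row spaces shows that $\ell$ is at most about $q^{\tau(n-\tau)-t(n-\tau)}$. When all parameters are proportional to $n$, these bounds differ by a factor $q^{\Theta(n^2)}$.

Later work has concentrated on radii with $\mu<1$. There, certain codes have exponential lists just beyond half the minimum distance \cite{RW,TZ}, whereas random Gabidulin codes with large $m/n$ have small lists \cite{GXYZ,YZ}. At the other end, families of words at distance $d-1$ from the code were found in \cite{FWW}. To our knowledge, for constant rate and $\mu>1$, no upper bound has gone beyond subspace packing.

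In this paper, we determine $\ell$ asymptotically for $1\le t\le10^{-7}k^2\min\{k,d\}/m^2$. For every $q$, for every code with $n=m$ and for almost every code with $n<m$, we prove that
\[
\ell=(1+o(1))\,(q-1)\,\mu .
\]
In particular, \eqref{eq:mu} is asymptotically exact in this range for $q=2$. More precisely, each ball contains at most one codeword, or about $\mu$ codewords, or about $(q-1)\mu$ codewords, and linear algebra on the syndrome tells which case occurs. The result is asymptotic in nature: the constant $10^{-7}$ is not optimized, and the range is empty for short codes. We do not determine $\ell$ at smaller radii. However, for $n=m$ and the received words used in \cite{WZ12}, Section~\ref{sec:poly} gives the list size in a much wider range.

For Reed--Solomon codes, Cheng and Wan \cite{CW} counted the codewords near suitable received words with Weil's bound. In the rank metric, Weil's bound has been applied to the second coefficient of subspace polynomials of $q$-degree two \cite{LXYZ}. We need $q$-degrees linear in $n$, savings of order $q^{\Theta(n^2)}$, and arbitrary received words. As in the circle method, we split the syndromes into two classes. Those of large linear complexity are treated by an elementary bilinear estimate and a sampling argument (Section~\ref{sec:large}). For the others, we view subspace polynomials as Hecke correspondences for the division algebra of Cartwright and Steger \cite{CS}, which also underlies the Ramanujan complexes of Lubotzky, Samuels and Vishne \cite{LSV} (Section~\ref{sec:small}).

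\section{Preliminaries}

\subsection{Definitions and Notations}

Let $\K=\mathbb F_{q^m}$, with trace $\Tr$ and norm $\Nm$ to $\Fq$, and fix a nontrivial additive character $\psi$ of $\Fq$. For an $\Fq$-space $H$ of dimension $n$, let $\Gr(j,H)$ be the set of its $j$-dimensional subspaces. Its size $\qb nj$ lies between $q^{j(n-j)}$ and $4q^{j(n-j)}$. Unless stated otherwise, random choices are uniform. For a fixed $j$-dimensional space $V$,
\begin{equation}\label{eq:contain}
\Pr_{U\in\Gr(\tau,H)}[V\subseteq U]\le q^{-j(n-\tau)} .
\end{equation}

Let $\Lin$ be the ring of linearized polynomials over $\K$ \cite{Ore}. We write composition as multiplication and put $\sigma=x^q$. Thus the elements are $f=\sum f_i\sigma^i$, and $\sigma c=c^q\sigma$ for $c\in\K$. Degree always means $q$-degree, and $\ker f$ is the root space in $\K$. Let $\Lin_j$ be the left $\K$-space of polynomials of degree at most $j$, with $\Lin_j=0$ for $j<0$. The element $z=\sigma^m$ is central, and $\Lin/(z-1)=\End_{\Fq}(\K)$.

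The \emph{subspace polynomial} $\Lambda_U$ of $U\subseteq\K$ is the monic polynomial of degree $\dim U$ with kernel $U$. We use two standard properties.
\begin{itemize}
\item[(P1)] A polynomial vanishes on $U$ if and only if it lies in $\Lin\Lambda_U$. For $U_0\subseteq U$ we have $\Lambda_U=\Lambda_{U'}\Lambda_{U_0}$ with $U'=\Lambda_{U_0}(U)$. Hence $\Lambda_U$ is a product of factors $\sigma-c^{q-1}$ with $c\neq0$, and its coefficient of $\sigma^0$ has norm $(-1)^{m\dim U}$.
\item[(P2)] For $Z=\Lambda_U(\K)$ we have $\Lambda_Z\Lambda_U=z-1$. Hence $U\mapsto Z$ is a bijection from $\Gr(j,\K)$ to $\Gr(m-j,\K)$. Moreover, $f(\K)\subseteq Z$ if and only if $\Lambda_Zf\in(z-1)\Lin$, that is, $f\in\Lambda_U\Lin$.
\end{itemize}

We describe the codes by their parity checks.

\begin{definition}[Gabidulin Code \cite{Gab}]
Let $1\le k<n\le m$ and $d=n-k+1$. Let $\beta_1,\dots,\beta_n$ be a basis of a space $H\in\Gr(n,\K)$. The Gabidulin code with \emph{check space} $H$ is
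\[
\G=\Big\{\mathbf c\in\K^n:\ \sum_ic_if(\beta_i)=0\text{ for all }f\in\Lin_{d-2}\Big\}.
\]
\end{definition}

This code has dimension $k$ and minimum rank distance $d$, and another basis of $H$ gives an isometric code. ``Almost every code'' refers to a uniform choice of $H$. The \emph{support} of $\ee\in\K^n$ is the smallest $U\subseteq H$ with $\sum e_i\otimes\beta_i\in\K\otimes_{\Fq}U$. Its dimension is the rank of $\ee$.

\subsection{Problem Statement}

Let $\mathcal B_\tau(\rr)$ be the ball of rank radius $\tau$ around $\rr$. We study the problem of \cite{WZ12} in the following stronger form.

\begin{problem}[List Size]
Given $\G$ and $\tau<d$, estimate $|\mathcal B_\tau(\rr)\cap\G|$ for each $\rr\in\K^n$, and find its maximum $\ell$ over all $\rr$.
\end{problem}

\subsection{The Key Equation}

A \emph{sequence of length $L$} is an $\Fq$-linear map $S:\Lin_{L-1}\to\Fq$. Through the trace, it corresponds to $L$ elements of $\K$. The \emph{syndrome} of $\rr$ is the sequence $S(f)=\Tr\sum_i r_if(\beta_i)$ of length $d-1$. Every sequence of this length is a syndrome.

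For $g\in\Lin_j$, let $gS$ be the sequence $f\mapsto S(fg)$ of length $L-j$; the value of $j$ will be clear from the context. For $j\le L$, define the left $\K$-space
\[
W_j=W_j(S)=\{g\in\Lin_j:\ gS=0\}.
\]

\begin{lemma}\label{lem:key}
Let $S$ be the syndrome of $\rr$, and let $U\in\Gr(j,H)$ with $j<d$. The coset $\rr+\G$ contains a word with support in $U$ if and only if $\Lambda_U\in W_j$. This word is unique.
\end{lemma}

\begin{proof}
The coset is determined by the $\K$-linear functional $f\mapsto\sum r_if(\beta_i)$ on $\Lin_{d-2}$. The words with support in $U$ give the linear combinations of evaluations at points of $U$. By (P1), these are the functionals vanishing on $\Lin_{d-2-j}\Lambda_U$. A $\K$-linear functional vanishes on a $\K$-space if and only if its trace does. Finally, two such words differ by a codeword of rank less than $d$.
\end{proof}

The next lemma is the linearized form of the kernel structure of Hankel matrices \cite{HR}. We include a proof.

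\begin{lemma}\label{lem:structure}
For a sequence $S$ of length $L$, there are integers $0\le h\le h'$ with $h+h'=L+1$ and nonzero polynomials $P\in\Lin_h$ and $P'\in\Lin_{h'}$ such that
\begin{equation}\label{eq:W}
W_j=\Lin_{j-h}P\oplus\Lin_{j-h'}P'\qquad(0\le j\le L).
\end{equation}
For $a+b=L-1$, the $\Fq$-bilinear form $S(fg)$ on $\Lin_a\times\Lin_b$ has rank $m\cdot\min\{a+1,b+1,h\}$.
\end{lemma}

\begin{proof}
For $S=0$, take $h=0$ and $P=P'=1$. Let $S\ne0$. For $0\le j<L$, the definition gives $W_j+\sigma W_j\subseteq W_{j+1}$ and $W_j\cap\sigma W_j=\sigma W_{j-1}$. With $\delta_j=\dim W_j-\dim W_{j-1}$, it follows that
\[
\dim W_{j+1}/(W_j+\sigma W_j)=\delta_{j+1}-\delta_j .
\]
We have $W_0=0$, $\dim W_{L-1}=L-1$ and $W_L=\Lin_L$. So $\delta_j$ increases from $\delta_0=0$ to $\delta_L=2$. Let $h$ and $h'$ be the first indices with $\delta_j\ge1$ and $\delta_j=2$. Exactly two new generators $P$ and $P'$ are needed, at these indices. This gives \eqref{eq:W}, where the sum is direct by dimension. The equation $\sum\delta_j=L+1$ gives $h+h'=L+1$. The rank of the form is $m(b+1-\dim W_b)$, which is the stated value.
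\end{proof}

We call $h=h(S)$ the \emph{complexity} of $S$. Since $W_L=\Lin_L$, we have
\begin{equation}\label{eq:bezout}
1,\ \sigma^L\in\Lin_{L-h}P+\Lin_{L-h'}P' .
\end{equation}
We call $P$ \emph{degenerate} if its coefficients $P_0$ and $P_h$ both vanish. In this case, \eqref{eq:bezout} shows that $P'_0$ and $P'_{h'}$ are nonzero.

\section{Matching Bounds on the List Size}\label{sec:main}

Let $\tau=d-1-t$, and let $h,P,P'$ belong to the syndrome of $\rr$, so that $h'=d-h$. Define
\[
\kappa(\rr)=
\begin{cases}
0&\text{if }h\le t,\\
0&\text{if $h=t+1$, $P$ is degenerate and }\Nm(P'_0/P'_{h'})\ne(-1)^{m\tau},\\
q-1&\text{if $h=t+1$, $P$ is degenerate and }\Nm(P'_0/P'_{h'})=(-1)^{m\tau},\\
1&\text{otherwise.}
\end{cases}
\]
The norm condition is the one behind Sheekey's twisted Gabidulin codes \cite{She}.

\begin{theorem}[List Size at Large Radii]\label{thm:main}
Let $q$ be a prime power, $1\le k<n\le m$ and $d=n-k+1$. The following holds for all but a fraction $q^{-k\min\{k,d\}/10^4}$ of the check spaces $H\in\Gr(n,\K)$, and in particular for every code with $n=m$. Let $\tau=d-1-t$ with
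\begin{equation}\label{eq:range}
1\le t\le10^{-7}\,\frac{k^2\min\{k,d\}}{m^2},
\end{equation}
and let $\mu=\qb n\tau q^{-mt}$. If $\kappa(\rr)=0$, then $|\mathcal B_\tau(\rr)\cap\G|\le1$. For every other $\rr\in\K^n$,
\[
\left|\frac{|\mathcal B_\tau(\rr)\cap\G|}{\kappa(\rr)\,\mu}-1\right|\le q^{-k/2}.
\]
Moreover, the maximum list size satisfies $\left|\dfrac{\ell}{(q-1)\mu}-1\right|\le q^{-k/2}$.
\end{theorem}

For the proof, put
\[
s=\left\lfloor\frac{k\min\{k,d\}}{10^4\,m}\right\rfloor ,
\]
and call $t$ \emph{admissible} if $1\le t\le ks/(400m)$. Condition \eqref{eq:range} gives $s\ge999\,tm/k$, so that both $t$ and $t+1$ are admissible. For admissible $t$, we have
\begin{equation}\label{eq:par}
400t\le s\le\frac{\min\{k,d\}}{10^4},\qquad \tau\ge\frac d2,\qquad n-\tau>k,\qquad \tau(n-\tau)\ge5000\,ms .
\end{equation}
In particular, $k\ge4\cdot10^6$. Define
\[
A_\tau=\big|\{U\in\Gr(\tau,H):\ \Lambda_U\in W_\tau\setminus\Lin_{\tau-h}P\}\big| .
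\]

\begin{proposition}\label{prop:count}
Let $t$ be admissible. For all but a fraction $2q^{-4ms}$ of the spaces $H$, every word $\rr$ satisfies $|A_\tau/\mu-\kappa(\rr)|\le q^{-3k/4}$.
\end{proposition}

We prove this for $h>5s$ in Section~\ref{sec:large} and for $h\le5s$ in Section~\ref{sec:small}. First, we deduce the theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume that \eqref{eq:range} has a solution. Discard the exceptional spaces for all admissible $t$. Their fraction is at most $2s\,q^{-4ms}\le q^{-m(s+1)}$, which is within the stated bound.

If a subspace polynomial $\Lambda_U$ with $U\in\Gr(\tau,H)$ lies in $\Lin_{\tau-h}P$, then counting roots shows that $P$ is a scalar multiple of $\Lambda_V$ for some $V\in\Gr(h,H)$. Whenever $P$ has this form, Lemma~\ref{lem:key} gives a word $\ee_0\in\rr+\G$ with support in $V$. The support is exactly $V$, because $W_j=0$ for $j<h$. The spaces $U$ with $\Lambda_U\in\Lin_{\tau-h}P$ are then the spaces containing the support of $\ee_0$.

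Let $B_j$ be the number of words of rank $j$ in $\rr+\G$, not counting $\ee_0$ if it exists. By Lemma~\ref{lem:key},
\[
A_\tau=\sum_{j\le\tau}B_j\qb{n-j}{\tau-j}.
\]

Suppose that $\kappa(\rr)=0$. If $h\le t$, then $h'>\tau$, and \eqref{eq:W} gives $A_\tau=0$. Otherwise $h'=\tau$ and $P$ is degenerate. The two outer coefficients of any element of $W_\tau$ are then $cP'_0$ and $cP'_\tau$ for some $c\in\K$, and (P1) gives $A_\tau=0$ again. In both cases, $\ee_0$ is the only possible word of rank at most $\tau$.

Now suppose that $\kappa(\rr)\ge1$. Proposition~\ref{prop:count} for $t+1$ gives $A_{\tau-1}\le q\qb n{\tau-1}q^{-m(t+1)}$. Therefore
\[
0\le A_\tau-\sum_{j\le\tau}B_j\le\sum_{j<\tau}B_j\qb{n-j}{\tau-j}\le\qb{n-\tau+1}{1}A_{\tau-1}\le q^{1+\tau-m}\mu\le q^{-k}\mu .
\]
Since $\mu\ge q^k$, the word $\ee_0$ changes the count by at most $q^{-k}\mu$. Proposition~\ref{prop:count} now gives the estimate for $|\mathcal B_\tau(\rr)\cap\G|$.

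It remains to show that the value $q-1$ of $\kappa$ occurs. Consider the syndrome
\[
S(f)=\Tr\big(f_0-(-1)^\tau f_\tau\big).
\]
Let $g\ne0$ have degree $j\le t$. Then $S(fg)\neq0$ for a suitable $f=c\sigma^{\tau-j}$ if $j\ge1$, and for a suitable $f=c$ if $j=0$. Thus $W_t=0$. Direct substitution gives $\sigma\in W_{t+1}$ and $\sigma^\tau+(-1)^\tau\in W_\tau$. Hence $h=t+1$, and we can take $P=\sigma$ and $P'=\sigma^\tau+(-1)^\tau$. This gives $\kappa=q-1$.
\end{proof}

For $n<m$, exceptional codes cannot be avoided in general. If $n$ is a proper divisor of $m$ and $H=\mathbb F_{q^n}$, then \eqref{eq:mu} applied over $\mathbb F_{q^n}$ gives $\ell\ge q^{(m-n)t}\mu$.

\begin{corollary}
For the codes and radii of Theorem~\ref{thm:main}, a deterministic algorithm with $m^{O(1)}$ operations in $\Fq$ decides whether $\mathcal B_\tau(\rr)$ contains a codeword and which case of the theorem holds.
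\end{corollary}

\begin{proof}
Compute $h$, $P$, $P'$ by linear algebra and evaluate $\kappa(\rr)$. If $\kappa(\rr)\ge1$, there is a codeword in the ball. If $\kappa(\rr)=0$, there is one exactly when $\dim(H\cap\ker P)=h$.
\end{proof}

In contrast, for Gabidulin codes of dimension one, the decision problem is NP-complete already at $\tau=d-2$ \cite{Gaborit}.

\section{Syndromes of Large Complexity}\label{sec:large}

In this section, we show that the mean of $\psi(S(\Lambda_U))$ is very small when $S$ has large complexity. We first treat subspaces of small dimension in all of $\K$. We then pass to a random ambient space, and finally to dimension $\tau$.

For $\xi,b\in\K^w$, put $\langle\xi,b\rangle=\Tr\sum\xi_ib_i$. The Fourier coefficients of $F:\K^w\to\mathbb C$ are $\widehat F(\xi)=\E_bF(b)\psi(-\langle\xi,b\rangle)$. For a sequence $S$ of length $w+1$, define $F_S(b)=\psi(S(\Lambda_b))$ if the entries of $b$ are linearly independent, and $F_S(b)=0$ otherwise. Here $\Lambda_b$ is the subspace polynomial of their span.

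\begin{lemma}\label{lem:fourier}
Let $w=8s$, and let $S$ have length $w+1$ and complexity greater than $2s$. Then $|\widehat{F_S}(\xi)|\le q^{m+w^2-ms/2}$ for all $\xi\in\K^w$.
\end{lemma}

\begin{proof}
Split $b=(b',b'')$ and $\xi=(\xi',\xi'')$ into parts of lengths $s$ and $w-s$. If $b''$ is dependent, then $F_S(b)=0$. Otherwise, put $\Lambda=\Lambda_{b''}$. By (P1), $F_S(b)=F_{\Lambda S}(\Lambda(b'))$, where $\Lambda S$ has length $s+1$. Let $\Lambda^*$ be the adjoint of $\Lambda$ for the trace form. Expanding $F_{\Lambda S}$ in characters and averaging over $b'$ gives
\begin{equation}\label{eq:bil}
|\widehat{F_S}(\xi)|\le\sum_{\zeta\in\K^s}\sum_T\Pr_{b''}\big[b''\text{ independent},\ \Lambda S=T,\ \Lambda^*\zeta=\xi'\big]\cdot|\widehat{F_T}(\zeta)| ,
\end{equation}
where $T$ runs over the $q^{m(s+1)}$ sequences of length $s+1$.

Fix $\zeta$, and let $i\le s$ be its rank. The conditions $\Lambda S=T$ and $\Lambda^*\zeta=\xi'$ are affine over $\Fq$ in $\Lambda\in\Lin_{w-s}$. We count the solutions $g$ of the homogeneous system. The equation $g^*\zeta=0$ says that $g(\K)$ is orthogonal to all entries of $\zeta$. By (P2), this means $g=\Theta g'$, where $\Theta$ is a fixed polynomial of degree $i$ and $g'\in\Lin_{w-s-i}$. The equation $gS=0$ then says that $S(f\Theta g')=0$ for all $f\in\Lin_s$.

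By Lemma~\ref{lem:structure}, the form of $S$ on $\Lin_{s+i}\times\Lin_{w-s-i}$ has rank $m(s+i+1)$, so its left kernel is zero. Hence the last equation imposes $m(s+1)$ independent conditions on $g'$, and there are $q^{m(w-s-i+1)-m(s+1)}$ solutions. Each $\Lambda$ comes from at most $q^{(w-s)^2}$ tuples $b''$. The probability in \eqref{eq:bil} is therefore at most
\[
q^{(w-s)^2+m-mi-m(s+1)} .
\]
By orthogonality in $T$, the mean $\E_T|\widehat{F_T}(\zeta)|^2$ is at most the probability that two random elements of $\K^s$ are bases of the same space. This is at most $q^{s^2-ms}$, so $\E_T|\widehat{F_T}(\zeta)|\le q^{(s^2-ms)/2}$. At most $q^{mi+si}$ tuples $\zeta$ have rank $i$. Altogether,
\[
|\widehat{F_S}(\xi)|\le q^{(w-s)^2+m+(s^2-ms)/2}\sum_{i=0}^sq^{si}\le q^{m+w^2-ms/2}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:sample}
Let $F:\K^w\to\mathbb C$ satisfy $|F|\le1$ and $|\widehat F|\le\lambda$. For $H'\in\Gr(a,\K)$, let $Z(H')$ be the mean of $F$ on $(H')^w$. For every even $j\ge2$ and every integer $e\ge1$,
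\[
\E_{H'}|Z(H')|^j\le4\big(q^{me}\lambda^j+q^{-e(a-jw)}\big).
\]
\end{lemma}

\begin{proof}
A random linear map $\alpha:\Fq^a\to\K$ is injective with probability at least $1/4$, and its image is then uniform. So it suffices to bound the $j$-th absolute moment of $\E_XF(\alpha X)$, where $X\in(\Fq^a)^w$. Expanding the moment gives an average over $jw$ random vectors $X_c\in\Fq^a$.

Fix these vectors, and let $e'$ be the dimension of their space of linear relations. Expand the $j$ factors $F$ or $\overline F$ in characters and average over $\alpha$. Only the frequencies with $\sum_c\xi_c\otimes X_c=0$ remain. There are $q^{me'}$ of them, and each contributes at most $\lambda^j$. This handles the case $e'<e$. In the remaining case we use $|F|\le1$. By a union bound over $e$-tuples of independent relations, $e'\ge e$ has probability at most $q^{ejw-ea}$.
\end{proof}

\begin{lemma}\label{lem:drop}
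Let $t$ be admissible, $w=8s$ and $H\in\Gr(n,\K)$. Let $S$ have length $\tau+1$ and complexity at least $4s$. For random $U_0\in\Gr(\tau-w,H)$, the probability that $h(\Lambda_{U_0}S)\le2s$ is at most $q^{m-ks}$.
\end{lemma}

\begin{proof}
Build $U_0$ along a random flag $V_0\subset V_1\subset\cdots$, and put $S_i=\Lambda_{V_i}S$ and $h_i=h(S_i)$. By (P1), $S_{i+1}=(\sigma-c^{q-1})S_i$. Given the past, $c$ is a random nonzero element of $\Lambda_{V_i}(H)$, a space of dimension at least $k$.

If $g\in W_j(S_{i+1})$, then $g(\sigma-c^{q-1})\in W_{j+1}(S_i)$. Hence $h_{i+1}\ge h_i-1$. Call step $i$ a \emph{drop} if $h_{i+1}<h_i\le4s$. As $S_i$ has length greater than $8s$, the space $W_{h_i}(S_i)$ is one-dimensional when $h_i\le4s$, and a drop forces $c$ to be a root of its generator. Given the past, a drop therefore has probability at most $q^{4s-k}$. Reaching complexity $2s$ requires at least $2s$ drops among at most $m$ steps. This has probability at most $2^mq^{-2s(k-4s)}\le q^{m-ks}$.
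\end{proof}

\begin{proposition}[Character Sum Bound]\label{prop:minor}
Let $t$ be admissible. For all but a fraction $q^{-4ms}$ of the spaces $H$, every sequence $S$ of length $\tau+1$ and complexity at least $4s$ satisfies
\[
\big|\E_{U\in\Gr(\tau,H)}\,\psi(S(\Lambda_U))\big|\le q^{-ks/60}.
\]
\end{proposition}

\begin{proof}
Put $w=8s$ and $a=n-\tau+w$. Let $T$ have length $w+1$ and complexity greater than $2s$. By Lemma~\ref{lem:fourier} and \eqref{eq:par}, $|\widehat{F_T}|\le q^{-ms/4}$. Apply Lemma~\ref{lem:sample} to $F_T$, with $e=\lceil64ms/k\rceil$ and with $j$ the least even integer that is at least $400m/k$. Then
\[
e\le65ms/k,\qquad j\le402m/k,\qquad a-jw\ge k/2 ,
\]
and so $\E|Z(H')|^j\le8q^{-32ms}$.

Call $H'\in\Gr(a,\K)$ \emph{bad} if $|Z(H')|>q^{-8ms/j}$ for some such $T$. By Markov's inequality and a union bound over at most $q^{m(8s+1)}$ sequences, the fraction of bad spaces is at most $q^{-8ms}$. At least a quarter of the tuples in $(H')^w$ are independent. So if $H'$ is not bad, all these $T$ satisfy
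\begin{equation}\label{eq:good}
\big|\E_{U'\in\Gr(w,H')}\,\psi(T(\Lambda_{U'}))\big|\le4q^{-8ms/j}\le4q^{-ks/51}.
\end{equation}

Choose $H$ and $U_0\in\Gr(\tau-w,H)$ at random, and put $H'=\Lambda_{U_0}(H)$. Then $H'$ is uniform in $\Gr(a,\K)$. Indeed, by (P2), the number of $U_0\in\Gr(\tau-w,\K)$ with $H'\subseteq\Lambda_{U_0}(\K)$ does not depend on $H'$, and $U_0$ and $H'$ determine $H$. By Markov's inequality, all but a fraction $q^{-4ms}$ of the spaces $H$ satisfy $\Pr_{U_0}[H'\text{ is bad}]\le q^{-4ms}$.

Fix such an $H$. By (P1),
\[
\E_U\,\psi(S(\Lambda_U))=\E_{U_0}\,\E_{U'\in\Gr(w,H')}\,\psi\big((\Lambda_{U_0}S)(\Lambda_{U'})\big).
\]
The bound \eqref{eq:good} is uniform in $T$, so it applies although $\Lambda_{U_0}S$ and $H'$ are dependent. With Lemma~\ref{lem:drop}, the absolute value is at most $4q^{-ks/51}+q^{-4ms}+q^{m-ks}$. This is at most $q^{-ks/60}$, since $ks\ge400m$.
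\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:count} for $h>5s$]
Here $\kappa(\rr)=1$. Let $S$ be the syndrome. For $Y\in\Lin_{t-1}$, let $S_Y$ be the sequence $g\mapsto S(Yg)$ of length $\tau+1$. By orthogonality,
\[
\Pr_U[\Lambda_U\in W_\tau]=q^{-mt}\sum_{Y\in\Lin_{t-1}}\E_U\,\psi(S_Y(\Lambda_U)).
\]
Let $Y\ne0$. The form of $S$ on $\Lin_{\tau-h+t}\times\Lin_{h-1}$ has rank $mh$. The form of $S_Y$ on $\Lin_{\tau-h+1}\times\Lin_{h-1}$ is its restriction to $Y\Lin_{\tau-h+1}$, which has codimension $m(t-1)$ over $\Fq$. Hence $h(S_Y)\ge h-t+1\ge4s$.

Let $H$ be as in Proposition~\ref{prop:minor}. The terms with $Y\neq0$ then contribute at most $q^{-ks/60}\le q^{-6mt}$ in total. By \eqref{eq:contain}, the event $\Lambda_U\in\Lin_{\tau-h}P$ has probability at most $q^{-hk}\le q^{-6mt}$. Thus $|A_\tau/\mu-1|\le2q^{-5mt}$.
\end{proof}

\section{Syndromes of Small Complexity}\label{sec:small}

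By \eqref{eq:W}, the key equation is a condition on $\Lambda_U$ modulo $P$. For small $h$, we determine the distribution of this residue. We follow the approach to Hecke points through decay of matrix coefficients, as in Clozel, Oh and Ullmo \cite{COU}. Sections~\ref{sec:alg} and \ref{sec:equi} and Lemma~\ref{lem:model} apply to all $1\le\tau<n\le m$.

\subsection{The Division Algebra}\label{sec:alg}

The skew field of fractions $D$ of $\Lin$ has dimension $m^2$ over its center $\Fq(z)$; see \cite{CS,LSV}. For a place $v$ of $\Fq(z)$, let $\mathfrak o_v$ be the completed valuation ring and $D_v$ the completion of $D$. The places $z=0$, $z=1$ and $z=\infty$ are denoted by $0$, $1$ and $\infty$. Put
\[
R_v=\Lin\otimes_{\Fq[z]}\mathfrak o_v\quad(v\ne\infty),\qquad R_\infty=\K[[\sigma^{-1}]],\qquad R=\prod_vR_v .
\]
Then $R_0=\K[[\sigma]]$, and $R_v$ is the ring of $m\times m$ matrices over $\mathfrak o_v$ for $v\ne0,\infty$. The reduced norm $\Nrd$ maps the compact group $R^\times$ onto $\prod\mathfrak o_v^\times$. The ring $R$ acts on $\K$ through $R_1/(z-1)=\End_{\Fq}(\K)$.

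Let $D_\A^\times$ be the idele group of $D$. Let $u\in D_\A^\times$ be $\sigma^{-1}$ at $\infty$ and $1$ elsewhere; it normalizes $R^\times$. Since all one-sided ideals of $\Lin$ are principal, $D_\A^\times=D^\times R^\times u^{\mathbb Z}$. Also, $D^\times\cap R^\times=\K^\times$.

Let $J$ be generated by a central idele of degree one. The space $X=D^\times\backslash D_\A^\times/J$ is compact. By the above, the image of $R^\times$ in $X$ is $\K^\times\backslash R^\times$, and it consists of the classes whose reduced norm has degree divisible by $m$. We give this open subset measure one. The group $D_\A^\times$ acts on $L^2(X)$ by right translation. Let $L^2_0$ be the orthogonal complement of the functions that factor through the reduced norm.

We have $D_1^\times\cong\GL_m(\Fq((z-1)))$. For $\lambda\in\mathbb R^m$, let $\omega_\lambda$ be the spherical function of the representation of this group obtained by normalized induction from $|\cdot|^{\lambda_1}\otimes\dots\otimes|\cdot|^{\lambda_m}$. It is positive and symmetric in $\lambda$, and it is log-convex in $\lambda$ by H\"older's inequality. It equals $1$ for $\lambda=\rho:=(\frac{m-1}2,\frac{m-3}2,\dots,\frac{1-m}2)$. The function $\Xi=\omega_0\le1$ is Harish-Chandra's function, which lies in $L^{2+\varepsilon}(\PGL_m)$ for all $\varepsilon>0$. We use four published results.
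\begin{itemize}
\item[(A1)] \cite[Theorems 3.2 and 3.3]{BR} Each irreducible subrepresentation $\pi'$ of $L^2(X)$ agrees at all places $v\ne0,\infty$ with a discrete automorphic representation $\pi$ of $\GL_m$. These local components determine $\pi'$.
\item[(A2)] \cite{MW} For such a $\pi$, there are a factorization $m=rb$ and a unitary cuspidal representation $\eta$ of $\GL_r$ such that $\pi$ is a quotient of the normalized induction of $\bigotimes_{i=1}^b\eta\,|\det|^{(b+1-2i)/2}$.
\item[(A3)] \cite[Th\'eor\`eme VI.10]{Laf} All local components of $\eta$ are tempered.
\item[(A4)] \cite[Theorems 1 and 2]{CHH} Suppose that a unitary representation of $\PGL_m(\Fq((z-1)))$ has a dense set of vectors whose matrix coefficients lie in $L^{2+\varepsilon}$ for all $\varepsilon>0$. If the $R_1^\times$-translates of a vector $\phi$ span a space of dimension $I$, then $|\langle g\phi,\phi\rangle|\le I\,\Xi(g)\|\phi\|^2$.
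\end{itemize}

\begin{lemma}\label{lem:decay}
Let $p$ be the least prime factor of $m$.
\begin{itemize}
\item[(a)] If the $R_1^\times$-translates of $\phi\in L_0^2$ span a space of dimension at most $I$, then $|\langle g\phi,\phi\rangle|\le I\,\Xi(g)^{1/2}\|\phi\|^2$ for $g\in D_1^\times$.
\item[(b)] If $\phi,\phi'\in L_0^2$ are $R_1^\times$-invariant, then $|\langle g\phi,\phi'\rangle|\le\Xi(g_1)^{1-1/p}\|\phi\|\|\phi'\|$ for $g\in D_\A^\times$.
\end{itemize}
\end{lemma}

\begin{proof}
The components of $g$ at places other than $1$ act unitarily and commute with $D_1^\times$. So we may assume $g\in D_1^\times$ in (b) as well. By orthogonal decomposition, it suffices to treat the local component $\pi_1$ of one irreducible $\pi'\subseteq L_0^2$. In (A2) we have $r\neq1$, since otherwise (A1) would make $\pi'$ a character of the reduced norm. Hence $r\ge p$.

Let $\lambda$ consist of the numbers $(b+1-2i)/2$, each repeated $r$ times. By (A3), the smooth matrix coefficients of $\eta_1$ are bounded by multiples of Harish-Chandra's function of $\GL_r$. A matrix coefficient of the induced representation is an integral over $R_1^\times$ of coefficients of the inducing one. Inserting this bound shows that the smooth matrix coefficients of $\pi_1$ are bounded by multiples of $\omega_\lambda$.

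The vector $\lambda$ is obtained by averaging $\rho/r$ over consecutive blocks of length $r$. Symmetry and log-convexity give
\[
\omega_\lambda\le\omega_{\rho/r}\le\omega_0^{1-1/r}\omega_\rho^{1/r}\le\Xi^{1-1/p}\le\Xi^{1/2}.
\]
Thus (A4) applies to $\pi_1\otimes\overline{\pi_1}$, and the vector $\phi\otimes\overline\phi$ gives (a). If $\pi_1$ has a nonzero invariant vector, this vector is unique up to scalars. By (A3), its spherical function has a parameter with real part $\lambda$, so it is bounded by $\omega_\lambda$ in absolute value. This gives (b).
\end{proof}

We need two bounds on $\Xi$. The map that sends a double coset $R_1^\times gR_1^\times$ to its volume times $\Xi(g)$ is a homomorphism of the Hecke algebra \cite[Chapter V]{Mac}. If $g$ has $i$ elementary divisors $z-1$ and all others are $1$, the volume is $\qb mi$ and the value of this homomorphism is $\binom miq^{i(m-i)/2}$. Hence
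\begin{equation}\label{eq:xi1}
\Xi(g)=\Xi(g^{-1})\le2^mq^{-i(m-i)/2}.
\end{equation}
Now let $g$ have $i$ elementary divisors $z-1$, $i$ elementary divisors $(z-1)^{-1}$, and all others $1$. Its double coset has volume at least $q^{2i(m-i)}$, and it occurs in the product of the previous double coset with its inverse. By positivity,
\begin{equation}\label{eq:xi2}
\Xi(g)\le4^mq^{-i(m-i)} .
\end{equation}

\subsection{Equidistribution of Subspace Polynomials}\label{sec:equi}

Let $\Gamma=\{c\Lambda_U:c\in\K^\times,\ U\in\Gr(\tau,\K)\}$. Fix spaces $U^*\subset H^*\subseteq\K$ of dimensions $\tau$ and $n$, and put $\gamma_0=\Lambda_{U^*}$.

Every $\gamma\in\Gamma$ divides $z-1$. So it is a unit at all places except $1$ and $\infty$, and at $\infty$ it lies in $\sigma^\tau R_\infty^\times$. The ideal $\gamma R_1$ consists of the elements mapping $\K$ into $\gamma(\K)$, and $R_1\gamma$ consists of those vanishing on $\ker\gamma$. For $x_1,x_2\in R^\times$, it follows that
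\begin{equation}\label{eq:cosets}
\gamma\in x_1\gamma_0R^\times\iff\gamma(\K)=x_1\gamma_0(\K),\qquad
\gamma\in R^\times\gamma_0x_2^{-1}\iff\ker\gamma=x_2U^* .
\end{equation}

We compare two probability laws for a pair $(x_1,x_2)\in R^\times\times R^\times$. In both, we put
\[
\gamma=x_1\gamma_0x_2^{-1},\qquad U=x_2U^*,\qquad H=x_2H^* .
\]
The \emph{model law} is the Haar measure on the subgroup defined by $\Nrd x_1\in\Fq^\times\Nrd x_2$.

For the \emph{true law}, choose $x_1$ by Haar measure. By (P2), exactly $q^m-1$ elements $\gamma\in\Gamma$ have image $x_1\gamma_0(\K)$. Choose one of them at random and put $x_2=\gamma^{-1}x_1\gamma_0$. Then $\gamma$ is uniform in $\Gamma$. By \eqref{eq:cosets}, given $\gamma$, the element $x_2$ is uniform subject to $x_2U^*=\ker\gamma$. Consequently, $x_2$ is Haar distributed, $U\subset H$ is a uniform flag, and $\gamma=c\Lambda_U$ with an independent uniform $c\in\K^\times$. The true law is invariant under left multiplication by $\K^\times\times\K^\times$. It also satisfies $\Nrd x_1\in\Fq^\times\Nrd x_2$, because the quotient of the two norms is a rational function without zeros or poles.

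Let $\phi_1,\phi_2$ be locally constant functions on $R^\times$. Their averages $\tilde\phi_1,\tilde\phi_2$ under left multiplication by $\K^\times$ are functions on $X$, extended by zero. Let $\phi$ be the projection of $\tilde\phi_1$ to $L_0^2$. We claim that
\begin{equation}\label{eq:diff}
\E_{\rm true}[\phi_1(x_1)\phi_2(x_2)]-\E_{\rm model}[\phi_1(x_1)\phi_2(x_2)]=\int_X\phi(x\gamma_0^{-1})\,\tilde\phi_2(x)\,dx .
\end{equation}
Under the true law, $x_1$ and $x_2\gamma_0^{-1}$ represent the same point of $X$. So the first mean is $\int\tilde\phi_1(x\gamma_0^{-1})\tilde\phi_2(x)\,dx$. The function $\tilde\phi_1-\phi$ is the conditional mean of $\phi_1$ given the reduced norm modulo $\Fq^\times$. It is invariant under $\gamma_0$, so its contribution is the second mean. This proves \eqref{eq:diff}.

\begin{proposition}[Equidistribution]\label{prop:equi}
Let $m\ge4$, and let $\Phi$ be a function on $R^\times\gamma_0R^\times$ with $|\Phi|\le1$. Suppose that $\Phi$ is left invariant under $Q_1$ and right invariant under $Q_2$, where $Q_1,Q_2\subseteq R^\times$ are open subgroups of indices $I_1,I_2$. Then
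\[
\E_H\big|\E_{\rm true}[\Phi(\gamma)\mid H]-\E_{\rm model}[\Phi(\gamma)\mid H]\big|\le I_1I_2\,2^m\,q^{-\tau(n-\tau)/4}.
\]
\end{proposition}

\begin{proof}
Remove the absolute value by inserting a factor $\epsilon(H)$ of modulus one. The value $\Phi(\gamma)$ depends only on the cosets $Q_1x_1$ and $Q_2x_2$. So it suffices to bound \eqref{eq:diff} by $2^mq^{-\tau(n-\tau)/4}$ in the following case: $\phi_1$ is the indicator of a coset of $Q_1$, and $\phi_2(x)$ is $\epsilon(xH^*)$ times the indicator of a coset $Q_2b$.

Here $\|\phi\|^2\le1/I_1$ and $\|\tilde\phi_2\|^2\le1/I_2$. The $R_1^\times$-translates of $\phi$ span a space of dimension at most $I_1$, since this holds for $\phi_1$. Let $\mathcal P\subseteq R_1^\times$ be the stabilizer of $H^*$. The function $\tilde\phi_2$ is right invariant under $\mathcal P'=\mathcal P\cap b^{-1}Q_2b$, which has index at most $I_2$ in $\mathcal P$. Average the first factor in \eqref{eq:diff} over $\mathcal P'$, and apply the Cauchy--Schwarz inequality and Lemma~\ref{lem:decay}(a). The square of the absolute value of \eqref{eq:diff} is then at most
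\[
\frac1{I_2}\,\E_{g\in\mathcal P'}\langle\gamma_0g\gamma_0^{-1}\phi,\phi\rangle
\le\E_{g\in\mathcal P}\big|\langle\gamma_0g\gamma_0^{-1}\phi,\phi\rangle\big|
\le\E_{g\in\mathcal P}\,\Xi(\gamma_0g\gamma_0^{-1})^{1/2}.
\]

Let $i=\tau-\dim(U^*\cap gU^*)$. The lattices $\gamma_0^{-1}\mathfrak o_1^m$ and $g\gamma_0^{-1}\mathfrak o_1^m$ lie between $\mathfrak o_1^m$ and $(z-1)^{-1}\mathfrak o_1^m$, and they correspond to $U^*$ and $gU^*$. Therefore $\gamma_0g\gamma_0^{-1}$ has the elementary divisors in \eqref{eq:xi2}. The space $gU^*$ is uniform in $\Gr(\tau,H^*)$, so the value $i$ has probability
\[
\nu_i=q^{i^2}\qb\tau i\qb{n-\tau}i\Big/\qb n\tau\le16\,q^{i(n-i)-\tau(n-\tau)} .
\]
Using $\nu_i\le\sqrt{\nu_i}$ and $n\le m$, the last mean is at most
\[
\sum_i\sqrt{\nu_i}\;2^mq^{-i(m-i)/2}\le4m\,2^mq^{-\tau(n-\tau)/2}\le4^mq^{-\tau(n-\tau)/2}.\qedhere
\]
\end{proof}

\subsection{Counting the Solutions of the Key Equation}

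Let $0\ne P\in\Lin_h$ with $h<m$. Consider the left $R$-module
\[
M=R/Ru^hP=\bigoplus_vM_v .
\]
The finite places contribute $\Lin/\Lin P$, and $M_\infty$ has $q^{m(h-\deg P)}$ elements. So $|M|=q^{mh}$. For $g\in\Lin_\tau$, the class $[u^\tau g]\in M$ vanishes if and only if $g\in\Lin_{\tau-h}P$. For a subspace $V\subseteq\ker P$, let $M^V$ be the submodule of classes that vanish on $V$. Its index is $q^{m\dim V}$.

The polynomial $P$ is degenerate exactly when $M_0$ and $M_\infty$ are both nonzero. In this case, every $y\in M$ has residues in $\K$ at $0$ and at $\infty$. If both are nonzero, let $\theta(y)\in\Fq^\times$ be the norm of the first divided by the norm of the second. The same formula defines a surjective homomorphism $\theta:R^\times\to\Fq^\times$.

\begin{lemma}\label{lem:model}
Under the model law, condition on $x_2$, and put $V=U\cap\ker P$ and $y=[u^\tau\gamma]$. If $P$ is not degenerate, then $y$ is uniform on the generators of $M^V$. If $P$ is degenerate, then $y$ is uniform on the generators with $\theta(y)=(-1)^{m\tau}$, which form a fraction $1/(q-1)$ of all generators.
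\end{lemma}

\begin{proof}
We have $y=xy^*$, where $y^*=[u^\tau\gamma_0x_2^{-1}]$ and $x=u^\tau x_1u^{-\tau}$. The element $x$ is uniform on a coset of the normal subgroup $\mathcal N=\{x\in R^\times:\Nrd x\in\Fq^\times\}$. The element $u^\tau\gamma_0x_2^{-1}$ is a unit at all places $v\ne1$, and at $1$ it generates the left ideal of elements vanishing on $U$. Hence $y^*$ generates $M^V$. As each $R_v$ is semilocal, $R^\times$ is transitive on the generators of $M^V$.

Let $\mathcal S=\prod\mathcal S_v$ be the stabilizer of $y^*$. The law of $y$ does not change if $x$ is taken uniform on the corresponding coset of $\mathcal N\mathcal S$. We determine this group through its reduced norms.

For $v\ne0,\infty$, the module $M_v$ consists of columns with $m$ entries in an $\mathfrak o_v$-module of length at most $h<m$. After a change of basis, one entry of $y_v^*$ is zero. Hence $\Nrd\mathcal S_v=\mathfrak o_v^\times$. The same holds for $v\in\{0,\infty\}$ if $M_v=0$.

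In any case, $\mathcal S_0$ contains $1+z\K[[z]]$, whose norms are all of $1+z\Fq[[z]]$, and likewise at $\infty$. So $\Nrd\mathcal S$ contains all units with residue $1$ at those $v\in\{0,\infty\}$ where $M_v\ne0$. If there is at most one such place, then $\mathcal N\mathcal S=R^\times$. If there are two, then $\mathcal N\mathcal S=\ker\theta$, since at these places the residue of the reduced norm is the norm of the residue. In this case $\theta(x_1)=\theta(x_2)$, and (P1) gives $\theta(y)=\theta([u^\tau\gamma_0])=(-1)^{m\tau}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:count} for $h\le5s$]
If $h\le t$, then $A_\tau=\kappa(\rr)=0$. So assume $e:=h-t-1=\tau-h'\ge0$. For $B\in\Lin_e$, put $y_B=[u^\tau BP']$. By \eqref{eq:W}, these classes are distinct, and
\begin{equation}\label{eq:target}
A_\tau\Big/\qb n\tau=\Pr_{\rm true}\big[\,[u^\tau\gamma]=y_B\text{ for some }B\ne0\ \big|\ H\,\big].
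\end{equation}

\emph{Passing to the model.} For a character $\chi$ of the additive group of $M$, put $\Phi(\gamma)=\chi([u^\tau\gamma])$. This function is right invariant under the stabilizer of $[1]\in M$. It is left invariant under the conjugate by $u^{-\tau}$ of the stabilizer of $\chi$. Both groups have index at most $|M|\le q^{5ms}$.

Sum Proposition~\ref{prop:equi} over all $\chi$ and over the at most $2q^{m(5s+1)}$ pairs $(h,P)$. By \eqref{eq:par}, the total is at most $q^{21ms-\tau(n-\tau)/4}\le q^{-8ms}$. Now apply Markov's inequality and Fourier inversion on $M$. For all but a fraction $q^{-4ms}$ of the spaces $H$, and simultaneously for all $(h,P)$, the two conditional laws of $[u^\tau\gamma]$ differ by at most $q^{-4ms}\le q^{-mt-m}$ on every event. It remains to evaluate \eqref{eq:target} in the model. There, given $H$, the space $U$ is uniform in $\Gr(\tau,H)$.

\emph{Counting generators.} A simple $R_v$-module has $q^{m\deg v}$ elements, and its endomorphism field has $q^{\deg v}$ elements if $v\ne0,\infty$. At $0$ and $\infty$, the module $M_v$ has at most one maximal submodule. It follows that each $M^V$ has at most $q^h$ maximal submodules, all of index at least $q^m$. So all but a fraction $q^{h-m}$ of its elements are generators.

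For a maximal submodule $M'\subset M$, the set $\{B\in\Lin_e:y_B\in M'\}$ is a $\K$-subspace. We claim that it is proper. If $M'$ belongs to a finite place $v$ and contains $y_1$, then $P$ and $P'$ lie in a proper left ideal of $R_v$. If $M'$ belongs to $\infty$ and contains $y_{\sigma^e}$, then $\deg P<h$ and $\deg P'<h'$. Both conclusions contradict \eqref{eq:bezout}. Hence $y_B$ generates $M$ for all but a fraction $q^{h-m}$ of the $q^{m(h-t)}$ polynomials $B$.

\emph{The case $V=0$.} By \eqref{eq:contain}, this case has probability at least $1-q^{h-k}$. If $P$ is degenerate, then
\[
\theta(y_B)=\Nm(B_0/B_e)\,\Nm(P'_0/P'_{h'})\qquad\text{whenever }B_0B_e\ne0 .
\]
For $e\ge1$, this value is equidistributed in $\Fq^\times$. For $e=0$, it is the constant in the definition of $\kappa$. By Lemma~\ref{lem:model} and the counts above, the case $V=0$ contributes $q^{-mt}\kappa(\rr)$ with an error of at most $10\,q^{1+h-k}q^{-mt}$, whether or not $P$ is degenerate.

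\emph{The case $\dim V=j\ge1$.} There are at most $q^{jh}$ such spaces $V\subseteq\ker P$, and each occurs with probability at most $q^{-jk}$. By \eqref{eq:bezout}, $P'$ is injective on $V$. If $y_B\in M^V$, then $B$ vanishes on the $j$-dimensional space $P'(V)$, which leaves at most $q^{m(h-t-j)}$ nonzero choices of $B$. By Lemma~\ref{lem:model}, each of them has conditional probability at most $2q\cdot q^{-m(h-j)}$. The total contribution is at most
\[
2q\cdot q^{-mt}\sum_{j\ge1}q^{j(h-k)}\le4\,q^{1+h-k}q^{-mt}.
\]

Altogether, $|A_\tau/\mu-\kappa(\rr)|\le14\,q^{1+h-k}+q^{-m}\le q^{-3k/4}$, because $h\le k/2000$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Subspace Polynomials with Prescribed Coefficients}\label{sec:poly}

The proof of \eqref{eq:mu} in \cite{WZ12} selects the most frequent leading coefficients among all subspace polynomials of a given degree. For $n=m$, we show that in a wide range every choice of coefficients is asymptotically equally frequent.

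\begin{theorem}[Prescribed Coefficients]\label{thm:coef}
Let $1\le t<a<m$, and let $p$ be the least prime factor of $m$. Fix $c_1,\dots,c_t\in\K$, and let $C$ be the number of $U\in\Gr(a,\K)$ with $\Lambda_U=\sigma^a+c_1\sigma^{a-1}+\dots+c_t\sigma^{a-t}+(\text{lower terms})$. Then
\[
\left|C\Big/\qb ma-q^{-mt}\right|\le\Big(2^mq^{-a(m-a)/2}\Big)^{1-1/p}.
\]
\end{theorem}

\begin{proof}
Use Section~\ref{sec:small} with $n=m$, $\tau=a$, $P=1$ and $h=t+1$. Then $M=R_\infty/\sigma^{-t-1}R_\infty$ is a ring with $I=(q^m-1)q^{mt}$ units, and $[u^a\gamma]$ records the $t+1$ leading coefficients of $\gamma$. Let $y$ correspond to $(1,c_1,\dots,c_t)$. The event $[u^a\gamma]=y$ has true probability $C/\big((q^m-1)\qb ma\big)$. By Lemma~\ref{lem:model}, its model probability is $1/I$.

Let $Q$ be the kernel of $R^\times\to M^\times$. The event is a union of $I$ pairs of cosets $(Qx_1,Qx_2)$. The indicators $\phi_1,\phi_2$ of these cosets are $R_1^\times$-invariant. Since $\K^\times$ embeds in $M^\times$, we have $\|\tilde\phi_i\|^2=1/(I(q^m-1))$. By \eqref{eq:diff} and Lemma~\ref{lem:decay}(b), the two probabilities differ by at most $\Xi(\gamma_0)^{1-1/p}/(q^m-1)$. Now apply \eqref{eq:xi1}.
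\end{proof}

Let $n=m$, and write the code as the set of evaluations of the polynomials in $\Lin_{k-1}$ at a basis of $\K$. As in \cite{WZ12}, let $\rr$ be the evaluation of a monic polynomial of degree $a=n-\tau$, where $1\le\tau\le d-2$. The codewords in $\mathcal B_\tau(\rr)$ correspond to the subspace polynomials of degree $a$ with $t=d-1-\tau$ prescribed coefficients. By Theorem~\ref{thm:coef}, every such word has list size $(1+o(1))\mu$, provided that $(1-1/p)\,\tau(n-\tau)/2-n(t+1)\to\infty$.

\begin{example}
Let $n=m$ be a large prime and let the rate tend to $1/2$. The bound \eqref{eq:mu} becomes exponential at the Johnson radius, which is about $0.293\,n$. For all $0.39\,n\le\tau\le d-2$, every received word of the above form has $(1+o(1))\mu$ codewords within distance $\tau$. Hence, at these radii, no choice of leading coefficients improves \eqref{eq:mu} asymptotically.
\end{example}

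\end{document}
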